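# How Much Global Information Is There in the Minors of the Jacobian?

Claude

*Autonomous unpublished manuscript*

**Abstract** Lovison's global method for two objectives in the plane relies only on a Lipschitz constant of the Jacobian determinant. We determine what can be achieved with such a constant, and more generally with a strict Lipschitz bound for the $k\times k$ minors. We consider generic smooth maps from a closed $n$-manifold to $\mathbb R^m$, with $2\le k\le m\le n$. An algorithm that always sees a Pareto optimum must accumulate samples at every point where the Jacobian has rank less than $k$, and there is one that accumulates only there and at the weak Pareto optima. If such a point exists, as it always does for $k=m$, no finite sample bounds the error in the Pareto front. If none exists, certifying the front to accuracy $\varepsilon$ takes $\Theta(\varepsilon^{-(m-1)/2})$ evaluations of the map and its Jacobian, just as with a Lipschitz constant for the Jacobian itself. When $m\ge3$ and $n>2m-4$, this happens already for $k=m-1$. For the determinant we also treat convex domains.

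**Keywords** Multiobjective optimization · global information · error certificates · Jacobian minors · singularities of mappings

**Mathematics Subject Classification** 90C26 · 90C29 · 58K05

## 1 Introduction

Stephens and Baritompa [14] showed that a global optimization method that has only local information must sample the whole domain densely. Lovison [9] extended their theorem to several objectives and proposed an unusual way around it. For maps of the plane he assumed a Lipschitz constant for $\det Df$, with no bound on $f$ or on $Df$, and obtained a subdivision algorithm whose samples accumulate only on the singular set.

That algorithm is modelled on the method of Pijavskij and Shubert [12], but it lacks two features of its model. It goes on refining singular curves that are far from optimal, and it gives no error bound for the optimal values. Are these defects of the algorithm or of the information? If the information is at fault, how much must it be strengthened?

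Error certificates and their cost have been studied when the objectives themselves can be bounded: see [1] for one objective and [5, 10, 16] for several. Singular continuation [8] approximates Pareto sets with quadratic precision, but the error constant depends on the map. We know of no work that addresses these questions for information on minors.

We consider a Lipschitz constant for the minors of order $k$ of $Df$, where $f$ has $n$ variables and $m\le n$ components. For $k=1$ this is a Lipschitz constant for the Jacobian, and for $k=m=n=2$ it is Lovison's hypothesis. For $k\ge2$ and generic maps on a closed manifold, both questions are decided by the set where $Df$ has rank less than $k$. Apart from the optima, this is exactly the set that must be searched (Theorems 6 and 13). A stopping rule exists exactly when it is empty, and the cost is then of the same order as for $k=1$ (Theorem 11).

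In particular, both defects belong to the information. They persist even if the function $\det Df$ is known in full (Corollary 8). They disappear with minors of order $m-1$ when $m\ge3$ and $n>2m-4$. This is not a matter of linear algebra: the matrices $\operatorname{diag}(t,1/t,0)$ all have the same $2\times2$ minors, and such an ambiguity is present at every Pareto optimum. We remove it by transporting derivative bounds along a foliation that the minors determine.

Throughout, cost means the number of samples. As in [9, 14], the computations made between samples are not restricted.

## 2 Notations, definitions and basic results

Our reference for singularities and transversality is [6].

- $W$ is a compact connected Riemannian $n$-manifold without boundary, except where stated in Section 3.1. The closed ball of centre $x$ and radius $r$ is $B(x,r)$.
- $f:W\to\mathbb R^m$ is smooth, $2\le m\le n$, and its components are to be maximized. Inequalities between vectors are componentwise, and $\mathbf 1=(1,\dots,1)$.
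- Matrices carry the Frobenius norm, and their singular values are $s_1\ge\dots\ge s_m$.
- Positive constants $c,C$ may depend on $f$, on $W$ and on the given bounds. They never depend on the accuracy or on the other maps with which $f$ is compared.

### 2.1 Optima and singular sets

- $\theta_{op}(f)$ is the set of global Pareto optima. The set $\theta_w(f)$ of *weak* optima consists of the $x$ for which no $y$ has $f_i(y)>f_i(x)$ for all $i$. It is closed. By compactness, every value of $f$ is bounded above by the value at some Pareto optimum.
- $Z_k(f)=\{x:\operatorname{rank}Df(x)<k\}$, and $\Sigma(f)=Z_m(f)$ is the singular set. Submersions are open, so $\emptyset\ne\theta_{op}\subseteq\theta_w\subseteq\Sigma$.
- $f$ is *good* if $Df$ is transversal to the manifolds of matrices of constant rank. Equivalently, the intrinsic second derivative $T_xW\to\operatorname{Hom}(\ker Df(x),\operatorname{coker}Df(x))$ is always onto. The points of rank $m-j$ then form a manifold of codimension $j(n-m+j)$. For $n=m=2$ this is the condition of Whitney [15] used in [9].
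- $f$ is *generic* if it is good and each of its fibres contains finitely many singular points.
- A *fold* is a point of rank $m-1$ where Smale's generalized Hessian [13] is nondegenerate. In local coordinates $f$ is then $(u,w)\mapsto(u,Q(w))$, with $u\in\mathbb R^{m-1}$ and $Q$ a nondegenerate quadratic form. The fold is *definite* if $Q$ is. For $n=m$ every fold is definite.

Generic maps form a residual subset of $C^\infty(W,\mathbb R^m)$, by the jet and multijet transversality theorems. Indeed, $m+1$ singular points with a common value would satisfy $m^2$ conditions with only $(m+1)(m-1)$ parameters. The same theorems apply to perturbations supported in a compact set, at the interior points of that set.

### 2.2 Minors as global information

Let $M_kf=\Lambda^kDf$. In local frames this is the matrix of all $k\times k$ minors of $Df$. We fix $L>0$ and put
$$\mathscr F_k=\Big\{g\in C^\infty(W,\mathbb R^m):\ \max_{|v|=1}|\nabla_vM_kg|<L\Big\}.$$
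Unless otherwise stated, $2\le k\le m$.

Let $\iota_\lambda:\Lambda^k\mathbb R^m\to\Lambda^{k-1}\mathbb R^m$ denote contraction with the row vector $\lambda$. For an $m\times n$ matrix $A$, the singular value decomposition gives
$$s_1s_k^{k-1}\le|\Lambda^kA|\le Cs_1^{k-1}s_k, \tag{1}$$
$$|\iota_\lambda\Lambda^kA|^2=\sum_{i=1}^m\lambda_i^2s_i^2\sum_{\substack{|J|=k-1\\ i\notin J}}\ \prod_{j\in J}s_j^2,\qquad |\lambda A|^2=\sum_{i=1}^m\lambda_i^2s_i^2. \tag{2}$$
Here the $\lambda_i$ are the coordinates of $\lambda$ in a basis of left singular vectors. Define
$$\tau_f(x)=\min_{|\lambda|=1}|\iota_\lambda M_kf(x)|.$$
For $f\in\mathscr F_k$ this function is $L$-Lipschitz. By (2) it vanishes exactly on $\Sigma(f)$, and $\tau_f\ge s_{m-k+1}\cdots s_m$. For $k=m=n$ it equals $|\det Df|$.

### 2.3 Convergence and certificates

- An *algorithm* chooses each sample point as a function of the germs of $f$ at the previous ones. This is the local information of [9, 14]. The algorithms that we construct use only $f$ and $Df$.
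- $X_f$ is the set of points sampled on $f$, and $X_f'$ is its set of accumulation points. The algorithm *sees the optimum* of $f$ if $\overline{X_f}\cap\overline{\theta_{op}(f)}\neq\emptyset$.
- Fronts are compared by the symmetrized additive $\varepsilon$-indicator [17]. Thus $\Delta(g,\tilde g)$ is the least $\varepsilon$ such that every $x$ admits a $y$ with $\tilde g(y)\ge g(x)-\varepsilon\mathbf 1$, and likewise with $g$ and $\tilde g$ exchanged.

**Definition 1** Let $f$ belong to a class $\mathscr F$ and let $X\subset W$ be finite. A map $g\in\mathscr F$ is *consistent* if $g=f$ and $Dg=Df$ on $X$. The set $X$ is an *$\varepsilon$-certificate* for $f$ in $\mathscr F$ if $\Delta(g,\tilde g)\le\varepsilon$ for all consistent $g,\tilde g$.

This property depends only on the sampled data, so it can serve as a stopping rule. The maps used in our lower bounds agree with $f$ in a neighbourhood of $X$. Those bounds therefore apply to every stopping rule that is based on local information and guarantees the accuracy of the front.

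### 2.4 Two properties of good maps

**Lemma 2** *If $f$ is good, then $\operatorname{vol}\{\tau_f\le h\}\le Ch^{n-m+1}$.*

*Proof* Put $q=n-m+1$. Since $|M_mf|=s_1\cdots s_m\le C\tau_f$, it suffices to estimate the volume of $\{|M_mf|\le h\}$ near a point of rank $r<m$. There, smooth row and column operations reduce $Df$ to $\operatorname{diag}(I_r,E)$, with $E$ of size $(m-r)\times(n-r)$. Goodness says that $x\mapsto E(x)$ is a submersion, so we may estimate volume in a bounded set of matrices $E$.

We have $|M_mf|\ge c\,d_1\cdots d_{m-r}$, where $d_i$ is the distance of the $i$th row of $E$ from the span of the previous rows. Almost everywhere, this span has codimension $q$ for the last row and more than $q$ for the others. Integrating over the last row gives at most $Ch^q\prod_{i<m-r}d_i^{-q}$. Each factor $d_i^{-q}$ has a bounded integral over the $i$th row, and we integrate these in decreasing order of $i$. □

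**Lemma 3** *If $f$ is good, then $\theta_{op}(f)$ contains an embedded $(m-1)$-disc transversal to $\ker Df$.*

*Proof* The section $(x,\lambda)\mapsto\lambda Df(x)$ over $W\times S^{m-1}$ is transversal to zero. Indeed, variations of $\lambda$ give the annihilator of $\ker Df(x)$, and by goodness variations of $x$ give every linear form on $\ker Df(x)$. Hence $\lambda f$ is a Morse function for almost every $\lambda$.

The zeros at which $Df$ has rank $m-j$ form a manifold of dimension $n-j(n-m+j)+j-1$, which is less than $m-1$ if $j\ge2$. So we can choose $\lambda^0$, with positive entries, such that $\lambda^0f$ is Morse and $Df$ has rank $m-1$ at all its critical points.

For $\lambda$ near $\lambda^0$ these critical points form finitely many smooth branches. For each branch, the set of $\lambda$ at which it maximizes $\lambda f$ is closed. Thus some branch $x(\lambda)$ is a global maximizer, and hence Pareto optimal, on an open set of $\lambda$.

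Let $H$ be the Hessian of $\lambda f$ at $x(\lambda)$, which is negative definite. The derivative of the branch in a direction $\mu\perp\lambda$, $\mu\ne0$, is $\xi=-H^{-1}(\mu Df)$. It is nonzero because the rank is $m-1$. Moreover $\mu Df\,\xi=-H(\xi,\xi)>0$, so $\xi\notin\ker Df$. □

## 3 Vanishing minors require dense sampling

A class is *sufficiently rich* if the value of any member at any point can be changed at will, within the class, by a modification in an arbitrarily small neighbourhood. We recall the known result.

**Theorem 4 (Stephens and Baritompa [14], Lovison [9])** *An algorithm sees the optimum of every member of a sufficiently rich class if and only if $\overline{X_f}=W$ for every member $f$.*

The classes $\mathscr F_k$ keep this freedom near the zeros of $M_kf$. It is familiar from the study of $k$-dilation that bounds on minors allow long thin images [7]. Here we must also preserve the Lipschitz constant of the minors, and a logarithmic cutoff does so.

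**Lemma 5** *Let $f\in\mathscr F_k$ and $M>\max|Df|$. There are $c,r_0>0$ such that, for all $x\in Z_k(f)$, $0<r<r_0$ and $T>0$, some $g\in\mathscr F_k$ has the following properties:*

*(i) $g=f$ outside a compact subset of $\operatorname{int}B(x,r)\setminus\{x\}$;*

*(ii) $g$ takes the value $f(x)+T\mathbf 1$;*

*(iii) $\max|Dg|<M$ if $T\le cr$.*

*Proof* We use normal coordinates $y$ centred at $x$. Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $0$ on $[-3,-2]$ and to $1$ outside $[-4,-1]$. For small $\eta>0$ put
$$\rho(y)=\chi\big(\eta\log(|y|/r)\big),\qquad \varphi(y)=\rho(y)\,y .$$
The map $\varphi$ is the identity near $0$ and near $|y|=r$, and we extend it by the identity. Uniformly in $r$,
$$D\varphi=\rho I+O(\eta),\qquad D^2\varphi=O(\eta/|y|).$$

By the chain rule, $M_k(f\circ\varphi)=(M_kf\circ\varphi)\,\Lambda^kD\varphi$. Since $M_kf(x)=0$, the first factor is $O(|y|)$. For a unit vector $v$ we obtain
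$$\partial_vM_k(f\circ\varphi)=\rho^{k+1}\,(\partial_vM_kf)\circ\varphi+O(\eta).$$
Passing to Riemannian norms and covariant derivatives adds an error $O(r)$. Hence, for $\eta$ and $r_0$ small enough, $f\circ\varphi\in\mathscr F_k$, and likewise $\max|D(f\circ\varphi)|<M$. These choices are uniform in $x$.

On the shell $re^{-3/\eta}\le|y|\le re^{-2/\eta}$ the map $f\circ\varphi$ has the constant value $f(x)$. Take a bump function $\beta$ supported inside the shell, with maximum $1$ and $|D\beta|\le C_\eta/r$, and set
$$g=f\circ\varphi+T\beta\,\mathbf 1 .$$
On the shell $Dg$ has rank at most one. As $k\ge2$, we have $M_kg=M_k(f\circ\varphi)$ everywhere, whatever $T$ is. Properties (i)–(iii) follow. □

**Theorem 6** *Let $\mathscr F$ be $\mathscr F_k$, the set of its good maps, or the set of its generic maps. If an algorithm sees the optimum of every map in $\mathscr F$, then $Z_k(f)\subseteq X'_f$ for every $f\in\mathscr F$. For $k=m$ the converse holds.*

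*Proof* Suppose $x\in Z_k(f)\setminus X_f'$. For small $r$ the open set $U=\operatorname{int}B(x,r)\setminus\{x\}$ contains no sample. Apply Lemma 5 with $T$ so large that $f(x)+T\mathbf 1$ exceeds every value of $f$ in every component. If $f$ is good or generic, we make $g$ so by a small perturbation. We support it in a closed shell in $U$ whose interior contains the support of $g-f$.

Now $g\in\mathscr F$ has the same germ as $f$ at every point of $X_f$, so $X_g=X_f$ by induction. Every point outside $U$ is strictly dominated for $g$. Hence $\overline{\theta_{op}(g)}\subseteq\theta_w(g)\subset U$, and the algorithm does not see the optimum of $g$.

For $k=m$ the converse follows from $\theta_{op}\subseteq\Sigma$. □

### 3.1 Knowing the determinant exactly

In this subsection $W$ may also be a compact convex body in $\mathbb R^n$, such as the triangle of [9]. Lemma 5 and the necessity part of Theorem 6 remain valid, because $\varphi$ maps $W$ into itself and the bump can be centred in $W$. We now ask whether the maximal minors become more useful when they are known completely.

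**Proposition 7** *(a) Let $x$ be an interior definite fold of $f$, or let $n=m$ and $x\in\partial W\setminus\Sigma(f)$. For every neighbourhood $U$ of $x$ there is a smooth $g$, equal to $f$ outside a compact subset of $U$, with*
$$M_mg=M_mf\ \text{ on }W,\qquad\theta_w(g)\subset U.$$
*If $f$ is good, so is $g$.*

*(b) If $x$ is an interior indefinite fold of $f$ and $M_mg=M_mf$, then $x\notin\theta_w(g)$.*

*Proof* (a) We first find a small closed coordinate ball $B$ about $x$, with $B\cap W\subset U$, such that $f(x)$ lies in the unbounded component $\Omega$ of $\mathbb R^m\setminus f(\partial B\cap W)$.

At a definite fold, write $f=(u,|w|^2)$ and take $B=\{|u|^2+|w|^2\le r^2\}$. Then $f(\partial B)$ is the disc $\{(u,r^2-|u|^2):|u|\le r\}$, which misses $f(x)$ and does not separate $\mathbb R^m$. At a regular boundary point, an extension of $f$ embeds a small ball $B$. Part of $\partial B$ lies outside $W$, and a path from $f(x)$ can leave $f(B)$ through the image of that part.

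Volume-preserving diffeomorphisms with compact support in $\Omega$ act transitively on $\Omega$ (cf. [2]). Indeed, inside any ball, a rotation by an angle depending on the distance from the centre preserves volume, so all orbits are open. Choose such a diffeomorphism $\Phi$ with $\Phi(f(x))$ strictly above all values of $f$.

Put $g=\Phi\circ f$ on $B\cap W$ and $g=f$ elsewhere. The two definitions agree near $\partial B\cap W$, and $\det D\Phi=1$ gives $M_mg=M_mf$. Every point where $g=f$ is strictly dominated by $x$. Finally, composition with a diffeomorphism preserves goodness.

(b) Here $n>m$. Let $\omega=df_1\wedge\dots\wedge df_m=dg_1\wedge\dots\wedge dg_m$. After a rotation of the target we may assume $df_m(x)=0$, and then at $x$
$$\nabla_\xi\omega=\nu_f\wedge H_f(\xi,\cdot),$$
where $\nu_f=df_1\wedge\dots\wedge df_{m-1}$ and $H_f$ is the Hessian of $f_m$. Since $x$ is a fold, these forms fill $\nu_f\wedge T_x^*W$. In particular $\nabla\omega(x)\ne0$, so $Dg(x)$ has rank exactly $m-1$, and the same formula holds for $g$ after its own rotation.

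Each $dg_i(x)$ with $i<m$ thus has zero exterior product with all of $\nu_f\wedge T^*_xW$. As $n>m$, this forces $dg_i\wedge\nu_f=0$. So $\nu_g=a\nu_f$ with $a\neq0$, the two Jacobians have the same kernel, and $aH_g=H_f$ on it. Therefore $x$ is an indefinite fold of $g$, and $g$ is open at $x$. □

**Corollary 8** *Let $W$ be a convex body and $n=m$. An algorithm sees the optimum of every good map in $\mathscr F_m$ if and only if $\overline{X_f}\supseteq\Sigma(f)\cup\partial W$ for every such map. If the algorithm is also given the whole function $\det Df$, the inclusion remains necessary for every such $f$ whose interior folds are dense in $\Sigma(f)$.*

*Proof* The condition is sufficient because $\theta_{op}\subseteq\Sigma\cup\partial W$. Theorem 6 gives its necessity on $\Sigma$. At interior folds and at points of $\partial W\setminus\Sigma$, we repeat the proof of that theorem with the map of Proposition 7(a), which has the same determinant as $f$. □

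Thus no arc of the singular set can be dropped from the search in [9], not even one that fails to be Pareto critical.

## 4 Nonvanishing minors control the map

A class $\mathscr F_k$ with $k\ge2$ carries no bound on first derivatives. We show that near a generic map such a bound can be recovered away from $Z_k$. At points of rank greater than $k$ this rests on the classical fact that the $k$th compound determines a matrix up to sign [11]. The substance lies at points of rank exactly $k$. For $k=m-1$, no Pareto optimum has greater rank.

**Proposition 9** *Let $k<m$, let $f\in\mathscr F_k$ be generic, and let $U$ be a neighbourhood of a compact set $K\subseteq W\setminus Z_k(f)$. There are $\eta,C>0$ such that every $g\in\mathscr F_k$ with $|M_kg-M_kf|\le\eta$ on $U$ satisfies $|Dg|\le C$ on $K$.*

*Proof* By compactness it suffices to work near one point $x\in K$. Since $M_kg$ is bounded on $U$, by (1) it is enough to bound $s_k(Dg)$ from below.

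*Case 1: $\operatorname{rank}Df(x)>k$.* In local coordinates choose an invertible submatrix $A$ of $Df(x)$ of order $k+1$, and let $B(y)$ be the corresponding submatrix of $Dg(y)$. The entries of $\operatorname{adj}B(y)$ are, up to sign, minors of order $k$. So $\operatorname{adj}B(y)$ is close to $\operatorname{adj}A$ when $y$ is near $x$ and $\eta$ is small. The identities
$$(\det B)^k=\det\operatorname{adj}B,\qquad B^{-1}=\operatorname{adj}B/\det B$$
show that $B(y)^{-1}$ is bounded. Hence $s_k(Dg)\ge s_{k+1}(Dg)\ge c$ near $x$.

*Case 2: $\operatorname{rank}Df(x)=k$.* Choose a coordinate projection $\pi:\mathbb R^m\to\mathbb R^k$ such that $\pi f$ is a submersion at $x$. On a small product of balls in $U$, take coordinates $(u,w)\in\mathbb R^k\times\mathbb R^{n-k}$ centred at $x$ with $\pi f=\pi f(x)+u$.

Suppose that $Df$ had rank $k$ on the whole disc $\{u=0\}$. Its kernel would then be the tangent space of the disc, so the disc would consist of singular points in a single fibre. Genericity excludes this. Hence there is a point $x'=(0,w_0)$ of rank greater than $k$. By Case 1, $|Dg|\le C$ on a fixed neighbourhood $V'$ of $x'$.

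In these coordinates the maximal minors of $D(\pi g)$ are within $C\eta$ of those of $(I_k\ \ 0)$. Their first derivatives are bounded by $C$, because $g\in\mathscr F_k$. In particular $\det\partial_u(\pi g)\ge\frac12$ for small $\eta$, and there is a unique vector field
$$Y=(a(u,w),\,w_0)\qquad\text{with}\qquad D(\pi g)\,Y=0 .$$
By Cramer's rule, each component of $a$ is a fixed linear combination of these minors divided by $\det\partial_u(\pi g)$. Therefore
$$|a|\le C\eta,\qquad |DY|\le C,$$
although nothing is yet known about $Dg$ itself near $x$.

For a small fixed neighbourhood $V$ of $x$ and small $\eta$, the time-one flow $\Psi$ of $Y$ is defined on $V$ and maps it into $V'$. Gronwall's inequality gives $|D\Psi|\le C$. Since $\pi g$ is constant along the flow, $\pi g=\pi g\circ\Psi$ on $V$, and so $|D(\pi g)|\le C$ there. The matrix $\partial_u(\pi g)$ is now bounded and has determinant at least $\frac12$. Its inverse is thus bounded, and $s_k(Dg)\ge c$ on $V$. □

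This gives no bound on second derivatives, so Taylor's formula is not available. Nevertheless, the *images* of two maps with the same data agree to second order, which is all that the front requires.

**Proposition 10** *Let $g,\tilde g\in\mathscr F_k$ satisfy $|Dg|,|D\tilde g|\le C_0$ and $|M_kg|,|M_k\tilde g|\ge c_0>0$ on $W$. If they have the same value and the same Jacobian at $p$, then*
$$\operatorname{dist}\big(g(y),\tilde g(W)\big)\le C\,d(y,p)^2\qquad\text{for all }y\in W,$$
*where $C$ depends only on $c_0$, $C_0$, $L$ and the dimensions.*

*Proof* By (1), $s_k$ is bounded below for both maps. The inner sums in (2) are therefore bounded above and below, so $|\iota_\lambda M_kg|$ and $|\lambda Dg|$ are uniformly comparable. The same holds for $\tilde g$.

The functions $|\iota_\lambda M_kg|$ and $|\iota_\lambda M_k\tilde g|$ are $L|\lambda|$-Lipschitz and agree at $p$. Hence there is $\kappa\ge1$ such that, for every $R>0$ and every $\lambda$,
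$$|\lambda Dg(z')|\le\kappa\big(|\lambda D\tilde g(z)|^2+R^2|\lambda|^2\big)^{1/2}\qquad\text{for }z,z'\in B(p,R). \tag{3}$$

Let $h=d(y,p)>0$, $R=2\kappa h$ and $v=g(y)-g(p)$. Consider the submersion
$$G:W\times\mathbb R^m\to\mathbb R^m,\qquad G(z,b)=\tilde g(z)+Rb .$$
Integrating (3) in $z'$ along a shortest geodesic from $p$ to $y$ gives
$$|\lambda v|\le\kappa h\,|\lambda DG(z,b)|\qquad\text{for }z\in B(p,R).$$

Let $\xi(z,b)$ be the solution of least norm of $DG\,\xi=v$. It is a smooth vector field. At each point $\xi=(\lambda DG)^{T}$ for some $\lambda$, so over $B(p,R)$ we have $|\xi|^2=\lambda v\le\kappa h|\xi|$.

The trajectory of $\xi$ from $(p,0)$ thus has speed at most $\kappa h<R$, and it stays over $B(p,R)$ for unit time. Its endpoint $(z,b)$ satisfies $\tilde g(z)+Rb=g(y)$, with $|Rb|\le2\kappa^2h^2$. □

## 5 Optimal global algorithms

Let $h_j=2^{-j}$ and fix maximal $h_j$-separated sets $P_j\subset W$. Then $\#P_j\le C2^{nj}$, and the *cells* $B(p,h_j)$, $p\in P_j$, cover $W$. The following scheme is the subdivision of [9] with $\tau_f$ in place of the determinant. We add a stopping test and a much coarser net of the whole domain.

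> **Algorithm 1** *Certified approximation of the Pareto front with accuracy $\varepsilon$*
>
> Set $A_0=P_0$. For $j=0,1,2,\dots$:
>
> 1. Evaluate $f$ and $Df$ on $A_j\cup P_{\lfloor j/n\rfloor}$.
> 2. If the samples taken so far form an $\varepsilon$-certificate, return the front of any consistent map and stop.
> 3. Retain the points $p\in A_j$ with $\tau_f(p)\le Lh_j$.
> 4. Let $A_{j+1}$ consist of the points of $P_{j+1}$ whose cells meet the cell of a retained point.

### 5.1 The cost of stopping

We say that *the cost is $\Theta(\varepsilon^{-\alpha})$* if, for all small $\varepsilon$, Algorithm 1 stops after at most $C\varepsilon^{-\alpha}$ samples and every $\varepsilon$-certificate has at least $c\varepsilon^{-\alpha}$ points.

**Theorem 11** *Let $W$ be closed, let $2\le k\le m\le n$, and let $f\in\mathscr F_k$ be generic.*

*(a) If $Z_k(f)\ne\emptyset$, and in particular if $k=m$, then $f$ has no $\varepsilon$-certificate in $\mathscr F_k$ for any $\varepsilon$.*

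*(b) If $Z_k(f)=\emptyset$, the cost in $\mathscr F_k$ is $\Theta(\varepsilon^{-(m-1)/2})$.*

*(c) If $k=m$ and $M>\max|Df|$, the cost in the class $\{g\in\mathscr F_m:\max|Dg|<M\}$ is $\Theta(\varepsilon^{-(m-1)})$.*

*Proof* (a) A finite set misses a small punctured ball about a point of $Z_k(f)$. Lemma 5 then gives consistent maps $g$ with $\Delta(f,g)\to\infty$ as $T\to\infty$.

*Number of samples.* For $j\ge1$, a point of $A_j$ lies within $3h_j$ of a point where $\tau_f\le2Lh_j$. The open balls of radius $h_j/2$ about the points of $A_j$ are therefore disjoint subsets of $\{\tau_f\le6Lh_j\}$. Lemma 2 gives $\#A_j\le Ch_j^{-(m-1)}$. Also $\#P_{\lfloor j/n\rfloor}\le Ch_j^{-1}$. Hence stages $0,\dots,j$ use at most $Ch_j^{-(m-1)}$ samples.

*Upper bounds.* Let $g$ be consistent at stage $j$, and let $y\in\Sigma(g)$. The function $\tau_g$ is $L$-Lipschitz, vanishes at $y$, and equals $\tau_f$ on the samples. By induction on $i\le j$, the centre of every cell of level $i$ containing $y$ belongs to $A_i$ and is retained. In particular, every Pareto optimum $y$ of $g$ lies within $h_j$ of a sample $p$.

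In case (c), any other consistent map satisfies $\tilde g(p)=g(p)\ge g(y)-Mh_j\mathbf 1$. By symmetry $\Delta(g,\tilde g)\le Mh_j$, and the algorithm has stopped once $Mh_j\le\varepsilon$.

In case (b), the coarse net gives $|M_kg-M_kf|\le2Lh_{\lfloor j/n\rfloor}$ on $W$. We have $k<m$, because $\Sigma(f)\neq\emptyset$. Apply Proposition 9 with $K=W$. From some stage $j_0$ on, with $j_0$ independent of $\varepsilon$, all consistent maps satisfy $|Dg|\le C_0$ and $|M_kg|\ge c_0$. By Proposition 10, any consistent $\tilde g$ then takes a value within $Ch_j^2$ of $g(y)$. Thus $\Delta(g,\tilde g)\le Ch_j^2$, and the algorithm has stopped once $j\ge j_0$ and $Ch_j^2\le\varepsilon$.

*Lower bounds.* By Lemma 3, for small $r$ there are at least $cr^{-(m-1)}$ disjoint balls $B(x,r)$ with $x\in\theta_{op}(f)$. A set with fewer points misses one of them. If a consistent $g$ takes the value $f(x)+T\mathbf 1$, then $\Delta(f,g)\ge T$, because $x$ is optimal for $f$.

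In case (c) we have $x\in Z_m(f)$, and Lemma 5 gives such a $g$ with $T=cr$.

In case (b), take $g(y)=f(y)+cr^2\beta(y/r)\mathbf 1$ in normal coordinates at $x$, where $\beta$ is a fixed bump in the unit ball with $\beta(0)=1$. The perturbation has $C^2$ norm $O(c)$, so $g\in\mathscr F_k$ for a small fixed $c$. Here $T=cr^2$.

In both cases, choosing $r$ so that $T=2\varepsilon$ completes the proof. □

For $k=1$ the comparison (3) holds without any further bound, and the same proof gives the cost $\Theta(\varepsilon^{-(m-1)/2})$. So nonvanishing minors are worth as much, in order of magnitude, as a Lipschitz constant for $Df$. The exponent is the classical one for the approximation of convex bodies [4].

Part (c) shows that the maximal minors do help once a bound $M$ is known, because they remove the cluster effect [3]. With $M$ alone, consider the points within $\sqrt\varepsilon$ of the disc of Lemma 3 in the directions of $\ker Df$. They fill a volume of order $\varepsilon^{(n-m+1)/2}$, and their values are within $O(\varepsilon)$ of the front. A bump in any unsampled ball of radius $C\varepsilon$ about such a point moves the front by more than $\varepsilon$. Hence at least $c\varepsilon^{-(n+m-1)/2}$ samples are needed.

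**Corollary 12** *If $(m-k+1)(n-k+1)>n$, the cost is $\Theta(\varepsilon^{-(m-1)/2})$ for every generic $f\in\mathscr F_k$. This applies to $k=m-1$ whenever $m\ge3$ and $n>2m-4$. In particular it applies to the $2\times2$ minors of three objectives, for every $n\ge3$.*

*Proof* For a good map, all strata of $Z_k$ have codimension at least $(m-k+1)(n-k+1)$, so $Z_k$ is empty. □

### 5.2 The smallest search region

It remains to show that Theorem 6 is sharp for every $k$.

**Theorem 13** *Let $W$ be closed and $2\le k\le m\le n$. There is an algorithm such that, for every generic $f\in\mathscr F_k$,*
$$X_f'\subseteq Z_k(f)\cup\theta_w(f)\subseteq\overline{X_f}.$$

*Proof* Remove the stopping test and the coarse net from Algorithm 1. For $k=m$ this suffices, since the cells meeting $\Sigma$ are always retained and $\tau_f\le5Lh_j$ on $A_j$ for $j\ge1$.

For $k<m$, replace step 3 by the following rule for each $p\in A_j$. If $|M_kf(p)|\le2Lh_j$, retain $p$. Otherwise, sample finer and finer nets of $B(p,3h_j)$ until any two consistent maps differ by at most $h_j$ on the cell of $p$. Then discard $p$ if, for every consistent map, the whole cell is strictly dominated by a sample point. If not, retain it.

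Each refinement ends. Indeed, $B(p,2h_j)$ misses $Z_k(f)$, and a $\delta$-net gives $|M_kg-M_kf|\le2L\delta$ on $B(p,3h_j)$. For small $\delta$, Proposition 9 bounds $Dg$ on $B(p,2h_j)$, uniformly over the consistent maps. So $|g-f|\le C\delta$ on the cell, with $C$ independent of $\delta$.

A cell meeting $Z_k(f)$ is retained by the first test. A cell meeting $\theta_w(f)$ is never discarded, because $f$ is consistent. This proves the second inclusion.

Now let $x\notin Z_k(f)\cup\theta_w(f)$. Some Pareto optimum strictly dominates $x$, and samples come arbitrarily close to that optimum. So there are a sample $q$, a neighbourhood $V$ of $x$ and a number $\gamma>0$ such that
$$f(q)\ge f(y)+\gamma\mathbf 1\quad\text{and}\quad|M_kf(y)|\ge\gamma\qquad\text{for all }y\in V.$$
For large $j$, no cell contained in $V$ is retained. The samples of stage $j+1$ are finite in number and lie within $3h_j$ of the points retained at stage $j$. Hence $x\notin X_f'$. □

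## 6 Conclusions

For generic maps on a closed manifold, a Lipschitz constant for the minors of order $k\ge2$ reduces the region that must be searched from the whole domain to the optima and the set $Z_k$, and no further. For the determinant this set is the entire singular set. The method of [9] therefore refines exactly the interior points that its hypothesis obliges it to refine, and no stopping rule for the front can be added to it. Minors of lower order that never vanish give a stopping rule at the cost of a second-order method.

Two questions remain open. For $k<m$ we have not treated domains with boundary, where the flow in Proposition 9 may leave the domain before it reaches a point of higher rank. We have also counted only evaluations. A practical method would need an efficient form of the stopping test, with explicit constants in Propositions 9 and 10.
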